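# Generating Gaussian Noise by ReLU Networks of Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must a ReLU network be to turn $d$ uniform random numbers into $d$ independent Gaussians with error $\epsilon$? Known constructions treat the coordinates separately and use $d\cdot\mathrm{polylog}(d/\epsilon)$ neurons. We show that, for feedforward networks with skip connections, the answer is $\Theta(d+\log(1/\epsilon))$, both in total variation and in Wasserstein distance. Thus a constant number of neurons per coordinate gives an error exponentially small in $d$. The upper bound also holds for i.i.d. samples from any fixed positive analytic density on a compact interval. The main tool is a network that runs many computations of unequal lengths with size proportional to their total running time.

## I. Introduction

A generative model applies a neural network to a random seed, which is usually uniform or Gaussian. Whether this choice affects expressive power depends on the number of neurons needed to convert one kind of seed into the other.

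Bailey and Telgarsky [1] raised this question. They converted a scalar uniform seed into a Gaussian, and conversely, with Wasserstein error $\epsilon$ and $\mathrm{polylog}(1/\epsilon)$ neurons. They also developed lower bounds for generators by counting affine pieces. Applied to each coordinate, their construction has size $d\cdot\mathrm{polylog}(d/\epsilon)$ in dimension $d$. This left the optimal size undetermined, even for $d=1$.

Later work treats general classes of targets with sizes polynomial in $1/\epsilon$ [2]–[4]. For analytic densities, Zech and Marzouk [5] approximate the monotone transport map, which takes size $O(\log^2(1/\epsilon))$ in one dimension. To our knowledge, no earlier construction avoids multiplying the dimension by the number of digits of accuracy. This product is unavoidable if the monotone map to the Gaussian is approximated uniformly (Proposition 1).

We show that the two costs add instead, and we prove a matching lower bound. The construction starts from an exact sampler whose running time is random, with an exponential tail. Among $d$ runs a few are long, but their total length is $O(d+\log(1/\epsilon))$ with probability $1-\epsilon$. The difficulty is that a fixed network does not know in advance which runs will be long. We resolve it by letting all runs share one pool of neurons, at a constant-factor cost.

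Several ingredients come from earlier work. The Gaussian sampler adapts Karney's [6], which builds on von Neumann's method [7]. We use the exponential coin in the form given in [8]. Simulating programs by piecewise linear networks goes back to [9]. Our routing follows Pippenger's use of expanders [10], for which Boolean circuits with a $\mathrm{poly}(\log^*n)$ overhead are known [11]. We avoid this overhead by packing bits into words, as in [12], and recovering them by bit extraction [13]. For analytic densities we also use the square-root representation of splines from [14], which was applied to generators in [15].

Section II states the results. Section III gives the construction, Section IV proves the lower bound, and Section V concludes.

## II. Preliminaries

**Definition 1.** A *ReLU network of size $N$* has $N$ ordered neurons. Each applies $\sigma(x)=\max\{0,x\}$ to an affine function of the inputs and the earlier neurons. Each output is an affine function of the inputs and the neurons.

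Weights are arbitrary real numbers. Layered networks are a special case.

Let $U$ be the uniform distribution on $[0,1]$ and $\gamma$ the standard Gaussian. We write $\mu^d$ for a $d$-fold product and $\phi\#\mu$ for the image of $\mu$ under $\phi$. The two distances are
$$
\mathsf{TV}(\mu,\nu)=\inf\Pr(X\ne Y),\qquad \mathsf W(\mu,\nu)=\inf\mathbb E\|X-Y\|_2,
$$
where the infima are over couplings of $X\sim\mu$ and $Y\sim\nu$. We use $\log$ for the binary logarithm.

**Theorem 1.** *Let $\mu$ be either $\gamma$ or a distribution on $[0,1]$ whose density is positive and analytic on a neighbourhood of $[0,1]$. For every $d\ge1$ and $0<\epsilon\le1/2$, there is a network $\phi:\mathbb R^d\to\mathbb R^d$ of size*
$$
O\bigl(d+\log(1/\epsilon)\bigr)
$$
*such that $\phi\#U^d$ is within $\epsilon$ of $\mu^d$ in both distances. The implied constant depends only on $\mu$. For $\mu=\gamma$ and $d=1$, the network can be layered and of constant width.*

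Theorem 3 in Section IV shows that this size is optimal for $\mu=\gamma$, in either distance, for all $d$ and all $\epsilon\le10^{-3}$.

*Remark.* The number of seeds has to be specified. With fewer than $d$ seeds the output is singular, and its total variation distance from $\gamma^d$ is one. With arbitrarily many seeds, the central limit theorem makes neurons unnecessary.

The method also works in the opposite direction.

**Theorem 2.** *For every $d\ge1$ and $0<\epsilon\le1/2$, a network with $O(d+\log(1/\epsilon))$ neurons and as many independent Gaussian seeds generates a distribution within $\epsilon$ of $U^d$ in both distances.*

Table I compares these bounds with the earlier scalar constructions, applied to each coordinate.

| Seed and target | Earlier size | This paper |
|---|---|---|
| Uniform to $\gamma$ | $\mathrm{polylog}(1/\epsilon)$ [1] | $\Theta(\log(1/\epsilon))$ |
| Uniform to $\gamma^d$ | $d\cdot\mathrm{polylog}(d/\epsilon)$ [1] | $\Theta(d+\log(1/\epsilon))$ |
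| Uniform to analytic $\mu^d$ | $O(d\log^2(d/\epsilon))$ [5] | $O(d+\log(1/\epsilon))$ |
| Gaussian to $U^d$ | $d\cdot\mathrm{polylog}(d/\epsilon)$ [1] | $O(d+\log(1/\epsilon))$, with extra seeds |

*Table I. Numbers of neurons for error $\epsilon$.*

**Corollary 1.** *Suppose a network of size $N$ with $k$ outputs generates $\nu$ from any number of Gaussian seeds. Then a network of size $O(N+k+\log(1/\epsilon))$ with at most $N+k$ uniform seeds generates $\nu$ within total variation distance $\epsilon$.*

*Proof.* The given network reads its seed through at most $N+k$ linear forms. By rotation invariance, at most $N+k$ Gaussian seeds are needed. Supply them by Theorem 1. Applying a map cannot increase total variation distance. ∎

## III. The Achievability Part: Proofs of Theorems 1 and 2

We first write short programs that produce one exact sample. We then run many copies in one circuit, and finally replace its gates by neurons.

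### A. Constructing a scalar sampler

A *program* has finitely many real registers and finitely many instructions. An instruction assigns an affine function of the registers to a register, branches on whether such a function is nonnegative, or halts. For Theorem 2 only, we also allow an instruction that reads a fresh Gaussian sample.

Call a nonnegative random variable $\tau$ *light* if $\mathbb Ee^{\theta\tau}\le A$ for some constants $\theta>0$ and $A$. Equivalently, it has an exponential tail. A subroutine is light if its running time satisfies such a bound conditionally on everything drawn before the call, with fixed constants.

**Lemma 1 (Tail Lemma).** *If a computation consists of $M$ calls to subroutines from a fixed finite list of light subroutines, and $M$ is light, then its total running time is light.*

*Proof.* Let $\tau_i$ be the length of call $i$, with $\tau_i=0$ for $i>M$. Successive conditioning gives $\mathbb E\exp(\theta\sum_{i\le k}\tau_i)\le A^k$. Hence
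$$
\Pr\Bigl(\sum_i\tau_i>t\Bigr)\le\Pr(M>\delta t)+A^{\delta t}e^{-\theta t}.
$$
Choose $\delta>0$ with $\delta\ln A\le\theta/2$. ∎

The same proof applies conditionally on the past. We use the following subroutines. A *$p$-coin* is one that succeeds with probability $p$.

*Fair bits.* Given a register $u$ that is initially uniform, return $b=\mathbf 1\{u\ge1/2\}$ and set $u\leftarrow2u-b$. Conditionally on the bits drawn up to any stopping time, $u$ is still uniform.

*Comparisons.* A *lazy uniform* $X$ is a uniform variable whose binary digits are drawn only when needed. We store the dyadic interval $[a,a+h)$ determined by its known digits.

To compare two lazy uniforms, repeatedly draw one digit of the variable with the longer interval, breaking ties by a fixed rule, until the intervals are disjoint. Overlapping dyadic intervals are nested. In any two consecutive iterations, at least one halves a strictly longer interval, and this ends the comparison with probability $1/2$. Thus comparison is light. Testing $V<X$ for fresh lazy uniforms $V$ gives $X$-coins that are independent given $X$.

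*Reciprocal coins.* For an integer $j\ge1$, set $z=1$ and repeat the following. Double $z$, put $b=\mathbf 1\{z\ge j\}$, subtract $j$ from $z$ if $b=1$, and return $b$ with probability $1/2$. The successive values of $b$ form a binary expansion of $1/j$, and the $i$th is returned with probability $2^{-i}$. This is a light $1/j$-coin, uniformly in $j$.

*Exponential coins.* Given a light $p$-coin, flip it together with a $1/j$-coin for $j=1,2,\ldots$. Let $J$ be the first index at which either fails. Since $\Pr(J>j)=p^j/j!$, the event that $J$ is odd has probability $e^{-p}$. The reciprocal coins ensure $\Pr(J>j)\le1/j!$ whatever the past. By Lemma 1, this is a light $e^{-p}$-coin.

*Output.* After the last fair bit has been drawn, a lazy uniform $X$ with interval $[a,a+h)$ is output as $a+hu$. Given all bits drawn, this number has the same law as $X$. To compute it, double $h$ and halve $u$ until $h=1$. The number of iterations is at most the time already spent, so the total time grows by at most a constant factor.

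For $r\ge0$, let $\nu_{r,+}$ have density proportional to $x^r$ on $[0,1]$. For $r\ge1$, let $\nu_{r,-}$ have density proportional to $1-x^r$ on $[0,1]$.

**Lemma 2 (Sampler Lemma).** *There are programs with the following properties.*

1. *From one uniform seed, the first outputs an exact sample of $\gamma$ in light time.*
2. *From $(r,s)$ and an independent uniform seed, the second outputs an exact sample of $\nu_{r,s}$. Its running time is light whenever $r$ is a light random variable.*
3. *From fresh Gaussian samples, the third outputs an exact sample of $U$ in light time.*

*Proof.* (1) A trial has three stages.

- Let $k$ count the successes of an $e^{-1/2}$-coin before its first failure. Accumulate $k(k-1)/2$ in another register while counting.
- Flip an $e^{-1}$-coin $k(k-1)/2$ times, abandoning the trial at the first failure.
- Take a fresh lazy uniform $X$. Flip an $e^{-X}$-coin $k$ times and an $e^{-X^2/2}$-coin once, again abandoning the trial at the first failure.

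An $X^2/2$-coin is the conjunction of two $X$-coins and a fair bit. The probability that a trial succeeds with a given $k$ and with $X\in dx$ is
$$
(1-e^{-1/2})\,e^{-k/2-k(k-1)/2-kx-x^2/2}\,dx=(1-e^{-1/2})\,e^{-(k+x)^2/2}\,dx.
$$
Repeat until a trial succeeds, draw a fair sign, and output $\pm(k+X)$. The result has law $\gamma$.

The first and third stages each flip at most $k+1$ exponential coins, and $k$ is geometric. The number flipped in the second stage is dominated by a geometric variable. So a trial is light by Lemma 1. The number of trials is geometric, and Lemma 1 applies again.

(2) For $s=+$, output the largest of $r+1$ lazy uniforms, storing only the current winner and its challenger.

For $s=-$, compare $X_1$ with $X_2,\ldots,X_{r+1}$, retaining only $X_1$ and $X_2$ between comparisons. Output $X_2$ if $X_1$ is the largest, and output $X_1$ otherwise. These two cases contribute densities $(1-x^r)/r$ and $1-x^r$, respectively. For either sign there are $r$ comparisons, so Lemma 1 applies.

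(3) Signs of Gaussian samples supply fair bits. Read samples until one, $X$, lies in $[0,1)$. A light $X$-coin is obtained by drawing digits of a fresh lazy uniform until its interval excludes $X$. Two such coins and a fair bit give a $(1-X^2)/2$-coin. Accept $X$ with probability $e^{-(1-X^2)/2}$, and otherwise start again. The accepted density is proportional to $e^{-x^2/2}e^{-(1-x^2)/2}$, which is constant. Lemma 1 bounds the time. ∎

### B. Constructing a circuit for many samples

A *circuit* is an acyclic composition of affine maps and *switches*
$$
(y,z)\longmapsto z\,\mathbf 1\{y\ge0\}.
$$
Its *cost* is the number of switches. A comparison, a Boolean gate, and multiplication of a real number by a bit each cost $O(1)$. Packing $w$ bits into an integer is affine and costs nothing. Unpacking costs $w$ comparisons, starting from the most significant bit.

The first lemma is a discontinuous version of the spline construction in [14], [15].

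**Lemma 3 (Lookup Lemma).** *Let $f:\mathbb R\to\mathbb R$ be affine on each of $m$ consecutive half-open intervals and zero elsewhere. Then $f$ has a circuit of cost $O(\sqrt m)$.*

*Proof.* Put $b=\lceil\sqrt m\rceil$. After adding empty intervals, group the intervals into $b$ consecutive blocks of $b$ each. With $O(b)$ switches, compute the indicator $e_i$ of each block and the products $e_iu$, where $u$ is the input.

Fix $j\le b$ and consider the $j$th interval of the block containing $u$. Its endpoints are linear in the $e_i$. The value at $u$ of its affine function is linear in the $e_i$ and $e_iu$. With $O(1)$ switches, keep this value only if $u$ lies in that interval. Sum over $j$. ∎

We next move a few marked entries of an array into a shorter array.

**Lemma 4 (Compaction Lemma).** *There are absolute constants $0<\alpha<1$ and $K$ such that, for every power of two $n\ge2$, a circuit of cost at most $Kn$ does the following. Given $n$ bits marking at most $\alpha n$ positions, it selects an injection $\pi$ from the marked positions into $\{1,\ldots,n/2\}$. Each $\pi(i)$ lies in a fixed set $\Gamma(i)$ of bounded size. The outputs are the bits $\mathbf 1\{\pi(i)=j\}$ for $j\in\Gamma(i)$, all zero when $i$ is unmarked.*

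Given these bits, records of $O(1)$ real numbers can be moved along $\pi$, or back again, at cost $O(n)$. Cells that receive nothing contain zero and are never marked.

We need two facts about expanders. A *2-lift* replaces every vertex of a graph by a pair, and every edge by a perfect matching between the corresponding pairs. Bilu and Linial [16] proved that every $D$-regular graph has a 2-lift whose new adjacency eigenvalues have modulus $O(\sqrt{D\log^3D})$. Next, suppose a $D$-regular graph on $m$ vertices has all eigenvalues except the largest bounded by $\lambda$ in modulus. The expander mixing lemma [17] states that the number of adjacent pairs in $X\times Y$ is at most
$$
D|X||Y|/m+\lambda\sqrt{|X||Y|}. \tag{1}
$$

*Proof of Lemma 4.* Fix a sufficiently large power of two $\Delta\ge64$, and put $D=\Delta-1$. Repeated 2-lifts of the complete graph on $\Delta$ vertices give $D$-regular graphs with $\lambda\le D/32$.

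Set $\alpha=\Delta^{-3}$. We use induction on $n$. If $n<\Delta^3$, nothing is marked. Otherwise take the graph in this sequence with $m=4n/\Delta\ge\Delta^2$ vertices. Identify the $n$ positions with distinct edges. Give each vertex $c=\Delta/8$ output cells, so that there are $n/2$ cells in all. Let $\Gamma(i)$ consist of the cells at the endpoints of edge $i$.

*The injection.* Let $A_0$ contain all vertices. Let $A_{t+1}$ consist of the vertices of $A_t$ with more than $c$ marked edges into $A_t$. Counting incidences gives
$$
|A_1|\le2\alpha n/c=4\alpha m\le m/16.
$$
For $t\ge1$, inequality (1) gives
$$
\frac D8|A_{t+1}|\le\frac D{16}|A_{t+1}|+\frac D{32}\sqrt{|A_{t+1}||A_t|}.
$$
Therefore $|A_{t+1}|\le|A_t|/4$, and $|A_t|\le m4^{-t}$ for all $t$.

In round $t$, each vertex of $A_t\setminus A_{t+1}$ *claims* its marked edges into $A_t$. Only rounds with $4^t\le m$ are needed. Every vertex claims at most $c$ edges, and every marked edge is claimed by an endpoint that leaves first. Once the claims are known, resolve double claims by a fixed rule and number the edges at each vertex. This yields $\pi$ with $O(m)$ Boolean gates.

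*Computing one round.* We cannot afford to visit every vertex in every round, so we keep $A_t$ in packed form. Put $w=w_t=2^{\lfloor t/2\rfloor}$, and note that $w\le m^{1/4}\le m/\Delta$. Call the set of vertices lying over one vertex of the graph $\log w$ lifts earlier a *block*. Each block has $w$ vertices, and its neighbours lie in $D$ blocks. Order the vertices so that blocks of every size are consecutive.

The record of a block consists of the following $D+3$ integers:

- the packed indicator of $A_t$ on that block and on each of its $D$ neighbouring blocks;
- the packed marks of its $Dw$ incident edges;
- a constant listing, for each of those edges, the neighbouring block and the position within it of the other endpoint.

These integers are affine in the input marks and the previous round's outputs, since merging packed words is affine. A record has $O(w\log(2w))$ bits. One circuit of cost $O(w^3)$, common to all blocks, unpacks it, looks up the $Dw$ endpoints, and returns two packed words. These are the indicator of $A_{t+1}$ on the block and the claims made there in round $t$.

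Both words are zero for a block disjoint from $A_t$. Mark the other blocks, of which there are at most $k_t=m4^{-t}\ge1$. Starting with the array of $m/w$ records, apply the induction hypothesis repeatedly while the current length is at least $k_t/\alpha$. All these lengths are powers of two smaller than $n$. Run the common circuit on each of the fewer than $k_t/\alpha$ remaining cells, and move the results back. The round costs at most
$$
2Km/w_t+O(m/w_t)+O(m4^{-t}w_t^3),
$$
where the implied constants do not depend on $K$.

*Collecting the claims.* Reserve $D$ binary positions for each vertex. Add all claim words, each shifted to the positions of its block. Every vertex makes its claims in a single round, so there are no carries. Unpack the resulting $Dm$-bit integer once, at cost $O(m)$.

We have $\sum_t1/w_t\le4$ and $4^{-t}w_t^3\le2^{-t/2}$. The total cost is thus at most
$$
8Km+C_0n\le Kn/2+C_0n,
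$$
with $C_0$ independent of $K$. Taking $K=2C_0$ completes the induction. ∎

A *job* is a run of a program from a given initial state. The next lemma is the heart of the construction.

**Lemma 5 (Batch Lemma).** *Fix a program and integers $T\ge d\ge1$. There is a circuit of cost $O(T)$ that maps the initial states of $d$ jobs to their final states whenever their running times sum to at most $T$. The implied constant depends only on the program.*

*If the program reads fresh samples, the circuit takes $O(T)$ independent samples as additional inputs, and the conclusion holds under a coupling with $d$ independent runs.*

*Proof.* Encode a state by its registers and a one-hot instruction counter. A state is *live* if it has not halted. The zero vector represents an empty cell and is not live. One step of the program is a circuit of cost $O(1)$ that leaves non-live states unchanged. Call a copy of this circuit a *processor*.

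*Construction.* Put $\beta=\alpha/2$, and let $P=4^h$ be the least power of four with $P\ge T/\beta$. Arrange $3P$ processors in a line. A *module of level $j$*, for $0\le j\le h$, owns an interval of $\ell_j$ processors and acts on an array of $s_j$ states, where
$$
\ell_j=P/2^j,\qquad s_j=P/4^j.
$$
For $j<h$, the two halves of its interval are owned by its two children, of level $j+1$. The whole circuit consists of three modules of level zero in series. The first receives the initial states, padded with empty cells.

A module is *busy* if more than $\beta s_j$ of its input states are live. It acts as follows.

- A busy module divides its interval into $s_j$ *lanes* of $2^j$ consecutive processors. It sends its $i$th state through the $i$th lane and returns the results. Its children receive only empty cells.
- A module with $j<h$ that is not busy applies Lemma 4 twice, moving its live states into an array of length $s_{j+1}$. It passes this array through its first child and then its second, and moves the results back. Its other states are unchanged.
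- A module of level $h$ that is not busy has no live state, and returns its input.

The alternatives are all wired, and the bit indicating that a module is busy selects between them. No descendant of a busy module is busy, so each processor belongs to at most one busy module. If a lane of that module starts at the processor, it reads the state sent into the lane. Otherwise it reads the output of the preceding processor, or zero if there is none.

By induction, the input of a module depends only on processors before its interval, and its output depends only on processors up to the end of that interval. Hence the wiring is acyclic. Apart from the shared processors and its children, a module costs $O(s_j)$. The total cost is
$$
O(P)+\sum_{j=0}^h3\cdot2^j\,O(P/4^j)=O(T).
$$

*Correctness.* Suppose some job is still live at the end. Every module without a busy ancestor receives all jobs that are live at that point. At level $h$, such a module must be busy. Consequently the intervals of the busy modules partition the $3P$ processors.

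Call a busy module of level $j$ *wasteful* if at most $\beta s_j$ jobs are live after it. The number of live jobs never increases, so no later module of that level is busy. There is therefore at most one wasteful module per level. Their total length is at most $\sum_j\ell_j<2P$.

In every other busy module, more than $\beta s_j$ jobs stay live throughout their lanes. It thus executes more than $\beta\ell_j$ program steps. These modules have total length greater than $P$, so together they execute more than $\beta P\ge T$ steps. This contradicts the assumption on the running times.

*Fresh samples.* Give processor $p$ its own input $\xi_p$. For the coupling, give each job an independent infinite sequence of samples, one per step. Let $\xi_p$ be the next unused sample of the live job served by $p$, or an independent dummy sample if there is none. The job served is determined by the initial states and $\xi_1,\ldots,\xi_{p-1}$. Hence the $\xi_p$ are independent with the required law, while every job follows its own sequence. ∎

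### C. Constructing the ReLU network

**Lemma 6 (Switch Lemma).** *For every circuit of cost $S$, every input distribution and every $\eta>0$, there is a network of size $3S$ whose output equals that of the circuit with probability at least $1-\eta$.*

*Proof.* Replace each switch by
$$
\sigma\bigl(z-M\sigma(-y)\bigr)-\sigma\bigl(-z-M\sigma(-y)\bigr).
$$
This equals $z$ when $y\ge0$. It equals zero when $y<0$ and $M|y|\ge|z|$. For each fixed input, induction over the switches shows that the network agrees with the circuit for all sufficiently large $M$. The probability of agreement therefore tends to one as $M\to\infty$. ∎

*Proof of Theorems 1 and 2.* If $\tau_1,\ldots,\tau_d$ are independent copies of a light variable, then
$$
\Pr\Bigl(\sum_j\tau_j>T\Bigr)\le A^de^{-\theta T}\le\eta \tag{2}
$$
for some integer $T\ge d$ with $T=O(d+\log(1/\eta))$. Apply Lemma 5 to the first or third program of Lemma 2. We obtain a circuit of cost $O(T)$ whose output equals an exact sample of $\gamma^d$ or $U^d$, respectively, with probability at least $1-\eta$.

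We now obtain the same conclusion for an analytic density $p$. Divide $[0,1]$ into finitely many intervals $[a,a+h]$ of equal length. For small enough $h$, positivity and Cauchy's estimates give
$$
p(a+hx)=\sum_{r\ge0}c_rx^r,\qquad |c_r|\le c_02^{-r},
$$
on each of them. Rewrite this series as
$$
\Bigl(c_0-\sum_{c_r<0}|c_r|\Bigr)+\sum_{r\ge1,\ c_r>0}c_rx^r+\sum_{c_r<0}|c_r|(1-x^r).
$$
All coefficients are nonnegative. Thus $\mu$ is a countable mixture of the distributions $\nu_{r,s}$, rescaled to the finitely many intervals. Enumerate the components of positive weight as $i=1,2,\ldots$, in nondecreasing order of $r$. Under the mixture weights, both $r$ and $i$ are light.

Partition $[0,1)$ into consecutive intervals $J_i$ whose lengths are these weights. A seed $u\in J_i$ determines an initial state for the second program of Lemma 2. This state consists of $r$, $s$, the label of $[a,a+h]$, and the seed obtained by rescaling $J_i$ to $[0,1)$. Append to the program the map $x\mapsto a+hx$, selected by the label. The output then has law $\mu$, and the running time $\tau$ is light.

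The initial state is affine in $u$ on each $J_i$. We claim that all $d$ initial states can be computed at cost $O(T)$ whenever their indices satisfy $\sum_ji_j\le T$. Let $P$ be the least power of two with $P\ge T/\alpha$. At stage $\ell=0,\ldots,\lfloor\log T\rfloor$, keep the seeds of index at least $2^\ell$ in an array of length $P/2^\ell$. There are at most $T/2^\ell$ of them. In every cell, Lemma 3 handles the indices in $[2^\ell,2^{\ell+1})$ at cost $O(2^{\ell/2})$. One comparison marks the seeds of larger index, and Lemma 4 moves them to the next stage and brings their results back. The total cost is
$$
\sum_\ell O(P2^{-\ell}2^{\ell/2})=O(T).
$$
Now apply (2) to $i+\tau$, and use Lemma 5 as before.

In every case, Lemma 6 gives a network of size $O(d+\log(1/\eta))$ whose output equals an exact sample $Y$ with probability at least $1-2\eta$. To control the Wasserstein distance, clip each output coordinate, using two more neurons per coordinate.

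For targets on $[0,1]^d$, clip to $[0,1]$ and take $\eta=\epsilon/(2\sqrt d)$. Both distances are then at most $\epsilon$.

For the Gaussian, clip to $[-R,R]$, where $R=\sqrt{2\ln(4d/\epsilon)}$, and take $\eta=\epsilon/(8R\sqrt d)$. Since $\Pr(|Y_1|>R)\le2e^{-R^2/2}$ and $\mathbb E\,\sigma(|Y_1|-R)\le e^{-R^2/2}$,
$$
\mathsf{TV}\le2de^{-R^2/2}+2\eta\le\epsilon,\qquad
\mathsf W\le de^{-R^2/2}+4\eta R\sqrt d\le\epsilon.
$$
In both cases $\log(1/\eta)=O(\log(d/\epsilon))$, which gives the stated size.

Finally, for one Gaussian no routing is needed. We put $T$ processors in series. Each has bounded size and passes on a bounded number of values, which can be carried between layers using $x=\sigma(x)-\sigma(-x)$. This gives a layered network of constant width and depth $O(\log(1/\epsilon))$. ∎

## IV. The Converse Part: Lower Bounds on the Size

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $d\ge1$ and $0<\epsilon\le10^{-3}$. If $\phi:\mathbb R^d\to\mathbb R^d$ has size $N$ and $\phi\#U^d$ is within $\epsilon$ of $\gamma^d$ in either distance, then*
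$$
N\ge c\bigl(d+\log(1/\epsilon)\bigr).
$$

The second step of the proof follows the piece-counting approach of [1]. Specifying which neurons have nonnegative arguments partitions the input space into at most $2^N$ convex *pieces*. Each is defined by at most $N$ affine inequalities, and $\phi$ is affine on it.

*Proof. Step 1: $N>d/2$.* Suppose $N\le d/2$, and write $\phi(u)=Au+Bz(u)+b$, where $z(u)\in\mathbb R^N$ lists the neurons. The orthogonal complement $E$ of the range of $B$ has dimension at least $d/2$. Let $a_1,\ldots,a_d$ be the projections of the columns of $A$ onto $E$. For $t\in E$,
$$
\langle t,\phi(u)\rangle=\langle t,b\rangle+\sum_j\langle t,a_j\rangle u_j.
$$
Let $\chi$ be the characteristic function of $\phi\#U^d$.

If some $\|a_j\|\ge2$, choose $t=2\pi a_j/\|a_j\|^2$. Then $\|t\|\le\pi$, and integration over $u_j$ gives $\chi(t)=0$. The Gaussian characteristic function at $t$ is at least $e^{-\pi^2/2}>0.007$.

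Otherwise $\sum_j\|a_j\|^2\le4d$, so some unit vector $t\in E$ satisfies $\sum_j\langle t,a_j\rangle^2\le8$. The variance of $\langle t,\phi(u)\rangle$ is then at most $2/3$. Centring and using $\cos x\ge1-x^2/2$ gives $|\chi(t)|\ge2/3>e^{-1/2}+0.007$.

In both cases the characteristic functions differ by more than $0.007$ at a point of norm at most $\pi$. This difference is at most $2\,\mathsf{TV}$ and at most $\pi\mathsf W$, contradicting $\epsilon\le10^{-3}$.

*Step 2: $\log(1/\epsilon)=O(N+d)$.* Intersect each piece with $[0,1]^d$. If its affine map is invertible, it contributes a constant density on a polyhedron bounded by at most $N+2d$ hyperplanes. Otherwise its image lies in one hyperplane. Thus $\phi\#U^d$ has a locally constant density outside a family of at most $H=2^N(N+2d)$ hyperplanes.

Divide $[1,2]^d$ into $L^d$ cubes of side $h=1/L$, where $L=2dH$. A hyperplane meets the interiors of at most $dL^{d-1}$ cubes. To see this, reflect coordinates so that its normal is nonnegative. It then meets at most one open cube along each diagonal in direction $(1,\ldots,1)$, and there are at most $dL^{d-1}$ such diagonals. Hence at least half of the open cubes meet none of the hyperplanes.

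On each such cube, with lowest corner $v$, define
$$
\psi(v+hy)=h\sin(2\pi y_1)\prod_{j=2}^d\sin(\pi y_j),\qquad y\in[0,1]^d,
$$
and put $\psi=0$ elsewhere. This function vanishes on all cube boundaries, is bounded by one, and is $2\pi\sqrt d$-Lipschitz. Its integral against $\phi\#U^d$ is zero.

Let $g$ be the density of $\gamma^d$ and put $\kappa=e^{-2}/\sqrt{2\pi}$. On $[1,2]^d$ we have $-\partial_1g\ge\kappa^d$. Pairing $y_1$ with $y_1+1/2$ shows that each selected cube contributes at least
$$
h^{d+1}\cdot\frac{h\kappa^d}{2}\cdot\frac1\pi\Bigl(\frac2\pi\Bigr)^{d-1}
$$
to $\int\psi g$. Summing over these cubes gives, for either distance,
$$
2\pi\sqrt d\,\epsilon\ \ge\ \int\psi g\ \ge\ \frac{h^2}{8}\Bigl(\frac{2\kappa}{\pi}\Bigr)^d.
$$
Since $1/h=2^{N+1}d(N+2d)$, it follows that $\log(1/\epsilon)=O(N+d)$. Step 1 gives $d<2N$, which completes the proof. ∎

We close by showing that generating the Gaussian is cheaper than approximating its monotone transport map uniformly. Let $Q$ be the quantile function of $\gamma$.

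**Proposition 1.** *If a network of size $N$ satisfies $|\phi_j(u)-Q(u_j)|\le\epsilon$ for all $j$ and all $u\in[0.7,0.9]^d$, then*
$$
N\ge\frac d2\log\frac1{400\epsilon}.
$$

*Proof.* On $[0.7,0.9]$ we have $Q''=2\pi Qe^{Q^2}\ge1$. If two points $u,v$ of the given cube lie in one piece, then $\phi$ is affine on the segment joining them. Hence
$$
\frac{(u_j-v_j)^2}{4}\le Q(u_j)+Q(v_j)-2Q\Bigl(\frac{u_j+v_j}2\Bigr)\le4\epsilon.
$$
Each piece therefore meets the cube in volume at most $(4\sqrt\epsilon)^d$. Thus $2^N(4\sqrt\epsilon)^d\ge5^{-d}$. ∎

At $\epsilon=2^{-d}$, approximating this map takes $\Omega(d^2)$ neurons, whereas generating its image distribution takes $\Theta(d)$.

## V. Concluding Remarks

Converting $d$ uniform seeds into $d$ Gaussians takes $\Theta(d+\log(1/\epsilon))$ neurons. If inputs, neurons and outputs are all counted, uniform and Gaussian generators simulate each other with a constant-factor increase in size and exponentially small total variation error.

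The high-dimensional construction uses skip connections and large weights, and we have not determined the optimal size when these are restricted. The matching lower bound concerns Gaussian targets. We do not claim that the dependence on $\epsilon$ in Theorem 2 is optimal. The Batch Lemma applies to every program of the form in Section III-A, so other exact samplers with exponential running-time tails also give linear-size generators in total variation.
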